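# Satisfying a Fraction of the Players in Weighted Congestion Games: Existence and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a player of a weighted congestion game *$\alpha$-satisfied* in a pure strategy profile if her cost is at most $\alpha$ times that of a best response. It is known that some games have no profile satisfying everybody. We ask how many of the $n$ players can be satisfied.

For arbitrary nondecreasing costs, we show that the number that can always be guaranteed is $\Theta(\min\{n,\alpha\log 2\alpha\})$. In particular, for every fixed $\alpha$ there are games with arbitrarily many players in which, in every profile, all but a constant number of them can improve by a factor larger than $\alpha$.

For polynomial costs with nonnegative coefficients, every $\varepsilon>0$ and every sufficiently large degree $d$, we construct a game in which no profile makes more than a $p+\varepsilon$ fraction of the players $d^p$-satisfied, for any $p\in[0,1]$. On the positive side, for fixed $d$ and $\delta>0$ we give a polynomial-time algorithm that makes a $1-\delta$ fraction of the players $(1+\varepsilon)d$-satisfied. For unweighted polynomial games the factor is $1+\varepsilon$.

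Finally, a black-box reduction turns both nonexistence results into gap hardness. For example, with general costs and any fixed $\alpha\ge1$ and $\varepsilon\in(0,1)$, it is NP-hard to distinguish games with an exact pure equilibrium from games in which at most an $\varepsilon$ fraction of the players can be $\alpha$-satisfied.

## 1 Introduction

In a *weighted congestion game*, each player selects a set of resources and pays for each of them a cost that grows with the total weight of its users. These games model routing, load balancing and many other forms of selfish resource allocation. They need not have a *pure Nash equilibrium (PNE)*. Christodoulou, Gairing, Giannakopoulos, Poças and Waldmann [10] showed that, even for large $\alpha$, they need not have an *$\alpha$-PNE*, which is a profile in which every player is within a factor $\alpha$ of a best response.

Such a theorem says that every profile has *one* unsatisfied player. This leaves room for a system that is stable for most practical purposes. Indeed, in both nonexistence gadgets of [10], once the heaviest player is fixed, all the others can simultaneously play exact best responses. Taking disjoint copies of these gadgets forces only a fraction smaller than $1/\alpha$ of the players to be unsatisfied.

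Is instability always confined to a few players, or can it affect nearly all of them at once? And if a few players may be left unsatisfied, does it become easier to satisfy the rest?

### 1.1 Related Work

Rosenthal [19] proved with a potential function that unweighted congestion games have a PNE. Weighted games with affine costs also have one [13], but games with quadratic costs may not [15]. With step costs, deciding existence is NP-hard [11].

For polynomial costs of degree $d$, Caragiannis and Fanelli [6] proved that $d$-PNE exist, improving the factor $d+1$ of [16]. Christodoulou et al. [10] gave a lower bound of $\Omega(\sqrt d/\ln d)$. For general costs they proved that $n$-PNE exist and gave a lower bound of $\Omega(n/\ln n)$. They also converted both lower bounds into NP-hardness results.

The polynomial-time algorithms of [7, 8, 14] satisfy all players of a polynomial game, with factors of the form $d^{O(d)}$. For general costs, computing an $\alpha$-PNE of an unweighted game is PLS-complete for every constant $\alpha$ [21]. Symmetric unweighted games with bounded cost jumps admit fast convergence to $(1+\varepsilon)$-PNE [9].

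Excusing a fraction of the players is an established relaxation. Babichenko, Papadimitriou and Rubinstein [4] study it for mixed equilibria, where existence is not in question. Ackermann, Berenbrink, Fischer and Hoefer [1] use a related notion for imitation dynamics in symmetric unweighted congestion games. We are not aware of earlier work on this relaxation for pure profiles of general weighted congestion games.

### 1.2 Our Results and Techniques

In Section 3 we treat polynomial costs. For every $\varepsilon>0$ and all sufficiently large $d$, we construct a game in which every profile makes at most a $p+\varepsilon$ fraction of the players $d^p$-satisfied, simultaneously for all $p\in[0,1]$ (Theorem 1). Thus the median player can always improve by a factor $d^{1/2-o(1)}$, and a constant fraction of the players, independent of $d$, can improve by $d^{0.99}$. As in [10], light players act on heavy ones through resources of degree $d$, and heavy players act on light ones through resources of much lower degree. The new difficulty is that the unsatisfied players may be a large majority and may play arbitrarily.

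In Section 4 we show that giving up a small fraction of the players makes the existence bound of [6] algorithmic. For fixed $d$ and $\delta$, we can make a $1-\delta$ fraction of the players $(1+\varepsilon)d$-satisfied in polynomial time, with no restriction on the weights (Theorem 2). For unweighted polynomial games, and for weighted affine games, the factor is $1+\varepsilon$. The algorithm combines the grouping of players by cost from [7] with the shifting technique of Baker [5].

In Section 5 we extend the black-box principle of [10], that nonexistence implies NP-hardness, to fractions of players (Theorem 3). Consequently, for fixed $\delta,\varepsilon>0$ with $\delta+\varepsilon<1$ and sufficiently large fixed $d$, satisfying a $1-\delta$ fraction of the players takes polynomial time at factor $(1+\varepsilon)d$ and is NP-hard at factor $d^{1-\delta-\varepsilon}$. The hardness holds even if an exact PNE is promised.

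In Section 6 we determine the answer for general nondecreasing costs, up to a constant factor. Any $1+\lfloor\alpha\ln\alpha\rfloor$ players can be made $\alpha$-satisfied by fixing the others (Proposition 1). Our main theorem is that, in the worst case, one cannot do substantially better, *however many players there are*. For all $n$ and $\alpha$, some $n$-player game has only $O(\alpha\log2\alpha)$ $\alpha$-satisfied players in every profile (Theorem 4).

The games of Theorems 1 and 4 have exponentially many strategies and resources. In the hardness results they serve as gadgets of constant size.

## 2 Model and Notation

A *weighted congestion game* has players $1,\dots,n$ and a finite set $E$ of resources. Player $i$ has a weight $w_i>0$ and a nonempty set of strategies $S_i\subseteq2^E$. Resource $e$ has a nondecreasing cost function $c_e:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$. For a profile $\mathbf s=(s_1,\dots,s_n)$, the loads, costs and best-response costs are
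$$x_e(\mathbf s)=\sum_{i:\,e\in s_i}w_i,\qquad C_i(\mathbf s)=\sum_{e\in s_i}c_e(x_e(\mathbf s)),\qquad B_i(\mathbf s)=\min_{s_i'\in S_i}C_i(s_i',\mathbf s_{-i}).$$
We use the same notation for *partial* profiles, in which some players are absent.

For $\alpha\ge1$, player $i$ is *$\alpha$-satisfied* if $C_i(\mathbf s)\le\alpha B_i(\mathbf s)$. An $\alpha$-PNE is a profile in which all players are $\alpha$-satisfied, and an *exact* PNE is a $1$-PNE. A game is *unweighted* if all weights are $1$. It has *degree $d$* if all cost functions are polynomials of degree at most $d$ with nonnegative coefficients.

In our constructions we first name the strategies and then say which resources they use. Distinct names can always be made distinct sets by adding private resources of cost zero.

**Computational Complexity.** All input data are rational. In the hardness results, strategy sets are listed explicitly, and each cost function is a polynomial or a step function. The algorithm only needs a polynomial-time routine that finds a cheapest strategy of a player under given nonnegative resource prices. It therefore applies to network games as well as to explicit ones.

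## 3 The Nonexistence Gadget

Fix an integer $m\ge4$. Throughout this section, $d$ is sufficiently large in terms of $m$, and $O(\cdot)$ hides factors that depend only on $m$. Set
$$\gamma=\frac1m,\qquad \kappa=\lceil\ln d\rceil,\qquad Q=\kappa d^2,\qquad N=Q^m,\qquad W_j=Q^j,\qquad R_j=d^{\gamma j}.$$

**Players and Strategies.** There are classes $1,\dots,m$ of $N$ players each. Players of class $j$ have weight $W_j$.

Every player $h$ is the *host* of one *arena*. If $h$ has class $k$, the *guests* of her arena are all players of classes $1,\dots,k-1$. The host and the guests are its *participants*. Each arena has $(2\kappa)^{2m}$ *labels*. A strategy consists of an independent choice in each arena in which the player participates:

- The host picks one label $x_h$. We say that she is *idle* at $x_h$, and nowhere else.
- A guest of class $j$ chooses to be *idle*, *passive* or *active* at each label. She may be passive at no more than $(2\kappa)^{2j-1}$ labels and active at no more than $(2\kappa)^{2j}$ labels.

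Within an arena, $u_j(x)$ and $v_j(x)$ denote the fractions of guest class $j$ that are passive and active at label $x$, respectively.

Informally, the host forces a light class to become active at her label. Each active class forces a heavier one to follow, and the last of them makes the label expensive for the host. The passive status gives a guest a cheap alternative when many members of her class are already active.

**Resources.** Each arena, with host of class $k$, has the following resources for each label $x$. We write $z$ for the load.

1. *Command resources.* For each $j<k$, partition class $j$ into blocks of $Q^{k-j}/\kappa$ players, so that each block has weight $W_k/\kappa$. Each block has a resource with cost
$$\frac{R_k}{NW_j}\left(\frac z{W_k}\right)^{\kappa}.$$
The host and each member of the block use it if and only if they are idle at $x$.

2. *Signal resources.* Let $r$ be a participant of class $j$, and let $i<j$. Put $\nu_r=1$ if $r$ is the host and $\nu_r=N$ otherwise. Put $q=\frac{m\kappa W_j}{dNW_i}<1$. For each subset $S$ of class $i$ there is a resource with cost
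$$q^{|S|}(1-q)^{N-|S|}\,\frac{R_i}{\nu_rW_j}\left(\frac z{W_j}\right)^{d}.$$
The *receiver* $r$ uses it if and only if she is idle at $x$. A member of $S$ uses it if and only if she is active at $x$.

3. *Quota resources.* Put $T=m^3\kappa$ and $L=\kappa+T+2$. For each $j<k$ and each sequence of $L$ players of class $j$, with repetitions allowed, there is a resource with cost
$$\frac{e^{m^2\kappa}R_j}{N^LW_j}\left(\frac z{L'W_j}\right)^{d},$$
where $L'$ is the number of distinct players in the sequence. A player who occurs among the first $\kappa+1$ entries uses it if and only if she is passive at $x$. A player who occurs only among the last $T+1$ entries uses it if and only if she is not active at $x$.

**Properties of the Gadget.** The *charge* of a participant $r$ of class $j$ at a label is $\nu_rW_j$ times her cost on the resources of that label. Her charge in an arena is the sum over its labels. Hence
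$$W_jC_r=(\text{her charge as a host})+\frac1N\,(\text{the sum of her charges as a guest}).\tag{1}$$

**Lemma 1.** *Fix a profile, an arena whose host $h$ has class $k$, a label $x$, and a participant of class $j$. Write $u_i,v_i$ for $u_i(x),v_i(x)$, and let $v^*=(1-2\gamma)\gamma$.*

*(a) Her charge at $x$ is $O(\kappa R_j)$ in each of the following cases:*

- *she is an active guest and $v_j\le\gamma+1/N$;*
- *she is a passive guest and $v_j\ge\gamma$;*
- *she is an idle guest, $x\ne x_h$, $v_i\le1/\kappa$ for all $i<j$, and either $v_j\ge\gamma$ or $u_j\le1/\kappa$;*
- *she is the host and $v_i\le1/\kappa$ for all $i<j$.*

*(b) If she is an idle guest and $x=x_h$, her charge is at least $R_k$.*

*(c) If she is idle and $v_i\ge v^*$ for some $i<j$, her charge is at least $\frac12d^{1-2\gamma}R_i$.*

*(d) If she is a passive guest, $u_j\ge\gamma$ and $v_j<v^*$, her charge is at least $\frac12d^2R_j$.*

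*Proof.* We estimate the three types of resources separately.

*Command resources.* An idle guest is charged at least $R_k$ if $x=x_h$, which proves (b). If $x\ne x_h$, she is charged at most $R_k\kappa^{-\kappa}\le1$. Class $i$ has $\kappa NW_i/W_k$ blocks, so the host is charged at most $\kappa R_k(1+1/\kappa)^\kappa\le e\kappa R_k$ for each class.

*Signal resources.* Consider a receiver $r$ of class $j'$ and a class $i<j'$. Put $\omega=W_i/W_{j'}$, so that $d\omega\le1/(\kappa d)$. If $r$ is idle, she is charged $R_i\,\mathbb E(1+\omega Z)^d$, where $Z$ is binomial with parameters $v_iN$ and $q$. We have $\mathbb E[\omega Z]=m\kappa v_i/d$. By Jensen's inequality,
$$\mathbb E(1+\omega Z)^d\ge\left(1+\frac{m\kappa v_i}{d}\right)^d\ge\tfrac12e^{m\kappa v_i}.$$
Since $e^{m\kappa v^*}\ge d^{1-2\gamma}$, this proves (c). In the other direction,
$$\mathbb E(1+\omega Z)^d\le\mathbb Ee^{d\omega Z}\le\exp\big(v_iNq(e^{d\omega}-1)\big)\le\exp\big(m\kappa v_i(1+d\omega)\big)\le2e^{m\kappa v_i}.\tag{2}$$
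So the receiver is charged $O(R_i)$ if $v_i\le1/\kappa$.

An active guest of class $i$ belongs to the random set $S$ with probability $q$. Conditioning on this multiplies $\mathbb Ee^{d\omega Z}$ by at most $e^{d\omega}\le2$. Whether or not $r$ is idle, the guest's charge on the resources with receiver $r$ is therefore at most
$$NW_i\cdot\frac{R_i}{\nu_rW_{j'}}\cdot q\cdot4e^{m\kappa v_i}=\frac{4m\kappa R_i}{\nu_r}\cdot\frac{e^{m\kappa v_i}}d.$$
If $v_i\le\gamma+1/N$, then $e^{m\kappa v_i}=O(d)$. As $\sum_r1/\nu_r\le m$, her total signal charge is then $O(\kappa R_i)$.

*Quota resources.* If all players of a sequence use its resource, each of them is charged $e^{m^2\kappa}R_j/N^{L-1}$. Otherwise, each user is charged at most $(1-1/L)^d\le e^{-d/L}$ times this amount. Summing over the $L$ positions that a guest can occupy, her quota charge is at most
$$LR_je^{m^2\kappa}\left(u_j^\kappa(1-v_j)^T+e^{-d/L}\right).$$
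If $v_j\ge\gamma$, then $(1-v_j)^T\le e^{-m^2\kappa}$. If $u_j\le1/\kappa$, then $u_j^\kappa\le e^{-m^2\kappa}$. Also $d/L\ge m^2\kappa$. In either case the charge is at most $2LR_j=O(\kappa R_j)$.

For a passive guest, the sequences that begin with her contribute at least
$$R_je^{m^2\kappa}u_j^\kappa(1-v_j)^{T+1}.$$
If $v_j<v^*$, then $-\ln(1-v_j)\le v^*/(1-\gamma)\le(1-\gamma)\gamma$, and so $(1-v_j)^{T+1}\ge\frac12e^{-m^2\kappa+m\kappa}$. If also $u_j\ge\gamma$, the contribution is at least $\frac12R_j(e^m/m)^\kappa\ge\frac12d^2R_j$, because $m\ge4$. This proves (d).

Active guests use only signal resources, passive guests use only quota resources, and the host uses no quota resources. Adding up the relevant upper bounds gives (a). ∎

The next lemma shows that the other players cannot make a best response expensive, whatever they do.

**Lemma 2.** *In every profile, every player $r$ of class $j$ has $W_jB_r\le d^\gamma R_j$.*

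*Proof.* Consider an arena in which $r$ is a guest. First make her idle at all labels. Call a label $x$ *hot* if it is the host's label or if $v_i(x)>1/\kappa$ for some $i<j$. Call it *crowded* if $u_j(x)>1/\kappa$. Since $\sum_xv_i(x)\le(2\kappa)^{2i}$, the number of hot labels is at most
$$1+\kappa\sum_{i=1}^{j-1}(2\kappa)^{2i}\le(2\kappa)^{2j-1}.\tag{3}$$
Likewise, at most $\kappa(2\kappa)^{2j-1}$ labels are crowded.

Now let $r$ become active at the hot or crowded labels with $v_j(x)<\gamma$, and passive at the hot labels with $v_j(x)\ge\gamma$. This respects both of her limits. By Lemma 1(a), her charge at every label is $O(\kappa R_j)$.

In her own arena, the count in (3) shows that some label has $v_i(x)\le1/\kappa$ for all $i<j$. She picks it and is charged $O(\kappa R_j)$. She is a guest in fewer than $mN$ arenas, so (1) gives $W_jB_r=O(\kappa^{2m+1}R_j)$. This is at most $d^\gamma R_j$ for large $d$. ∎

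**Theorem 1.** *For every $\varepsilon>0$ and every sufficiently large $d$, there is a weighted congestion game of degree $d$ with the following property. In every profile and for every $p\in[0,1]$, at most a $p+\varepsilon$ fraction of the players are $d^p$-satisfied.*

*Proof.* Take the game above with $m\ge\max\{4,9/\varepsilon\}$. Fix a profile and $p$, and say "satisfied" for $d^p$-satisfied. By Lemma 2, a satisfied player $r$ of class $j$ has
$$W_jC_r\le d^{p+\gamma}R_j.\tag{4}$$
Call a class *good* if it has at least $3\gamma N$ satisfied players, and let $j_1<\dots<j_t$ be the good classes. It suffices to show that $t\le pm+6$, since the satisfied fraction is then at most $t/m+3\gamma\le p+9\gamma$.

Suppose that $t>pm+6$, and put $k=j_t$. Then $k-j_1>pm+5$. Also $j_{b+1}-j_b\le m-t+1<(1-p)m-5$ for all $b<t$. Therefore
$$R_k\ge d^{p+5\gamma}R_{j_1}\qquad\text{and}\qquad\tfrac12d^{1-2\gamma}R_{j_b}\ge\tfrac12d^{p+3\gamma}R_{j_{b+1}}.\tag{5}$$

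By (1) and (4), a satisfied player of class $j$ has a guest charge above $d^{p+2\gamma}R_j$ in at most $Nd^{-\gamma}$ arenas. Class $k$ has at least $3\gamma N$ satisfied players. Hence, in the arena of one of them, say $h$, the number of satisfied guests with such a large charge is at most
$$\frac{mN\cdot Nd^{-\gamma}}{3\gamma N}\le\gamma N.$$
Call a guest of class $j$ *cheap* if her charge in this arena is at most $d^{p+2\gamma}R_j$. Each of the classes $j_1,\dots,j_{t-1}$ has at least $2\gamma N$ cheap guests.

We show by induction that $v_{j_b}(x_h)\ge v^*$ for all $b<t$. No cheap guest of class $j_b$ is idle at $x_h$. For $b=1$ this follows from Lemma 1(b) and (5). For $b>1$ it follows from the induction hypothesis, Lemma 1(c) and (5). If $v_{j_b}(x_h)<v^*<\gamma$, then at least $\gamma N$ cheap guests of this class are passive at $x_h$. By Lemma 1(d), each of them is charged at least $\frac12d^2R_{j_b}>d^{p+2\gamma}R_{j_b}$, which is impossible. This completes the induction.

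Finally, $h$ is idle at $x_h$. By Lemma 1(c) with $i=j_{t-1}$, and by (5), her charge as a host is at least $\frac12d^{p+3\gamma}R_k$. This contradicts (1) and (4). ∎

## 4 Satisfying Almost All Players

We now turn to algorithms for games of degree $d\ge1$. Let $\rho=1$ if the game is unweighted and $\rho=d$ otherwise. We use a potential $\Psi$ on partial profiles such that, for every player $i$ who is present,
$$w_iC_i(\mathbf s)\le\Psi(\mathbf s)-\Psi(\mathbf s_{-i})\le\rho\,w_iC_i(\mathbf s).\tag{6}$$
For unweighted games this is Rosenthal's potential [19]. For weighted games we take one of the potentials of Caragiannis and Fanelli [6]. A constant term $a$ of $c_e$ contributes $ax_e$, and a term $ax^b$ with $b\ge1$ contributes
$$\frac a{b+1}\Big(b\,x_e^{b+1}+\sum_{i:\,e\in s_i}w_i^{b+1}\Big).$$
When a player of weight $w$ joins a load $x$, this expression increases by
$$aw\Big(w^b+\sum_{t=1}^b\frac b{b+1-t}\binom btx^tw^{b-t}\Big).$$
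The increase lies between $aw(x+w)^b$ and $b\cdot aw(x+w)^b$, which gives (6).

**Theorem 2.** *Fix an integer $d\ge1$ and $\delta\in(0,1)$. Given a congestion game of degree $d$ and $\varepsilon\in(0,1]$, one can compute a profile in which at least a $1-\delta$ fraction of the players are $(1+\varepsilon)\rho$-satisfied, in time polynomial in the input size and $1/\varepsilon$. A randomized variant makes each individual player $(1+\varepsilon)\rho$-satisfied with probability at least $1-\delta$.*

*Proof.* Set
$$k=\lceil2/\delta\rceil,\qquad\eta=\varepsilon/7,\qquad Q=\lceil2dn/\eta\rceil,\qquad G=(nQ^k)^d,\qquad P=\lceil nG^2/\eta\rceil.$$

*Splitting.* Suppose that some players have positive values $y_i$. To *split them with base $b$*, choose a residue $\sigma$ modulo $k$ and *drop* the players with $\lfloor\log_by_i\rfloor\equiv\sigma\pmod k$. Partition the rest according to $\lfloor(\lfloor\log_by_i\rfloor-\sigma)/k\rfloor$. Values in the same part differ by a factor less than $b^k$. Values in different parts differ by a factor greater than $b$.

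The best choice of $\sigma$ drops at most a $1/k$ fraction of these players. A uniformly random choice drops each of them with probability $1/k$. Every player will take part in at most two splits. So at most a $\delta$ fraction is dropped in total or, with a fresh random residue for each split, each player is dropped with probability at most $\delta$.

*The algorithm.* Split all players by weight with base $Q$, and call the parts *groups*. Starting from the empty profile, place the dropped players on arbitrary strategies. Then process the groups from heaviest to lightest.

When a group is reached, let $x_e^0$ be the current loads. For each member $i$, define
$$\hat C_i(s_i)=\sum_{e\in s_i}c_e(x_e^0+w_i),\qquad\beta_i=\min_{s_i\in S_i}\hat C_i(s_i).$$
Place each member with $\beta_i=0$ on a minimizing strategy. The resources of that strategy have identically zero cost, so she is always satisfied.

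Split the other members by $\beta_i$ with base $P$, and call the parts *batches*. Place the dropped members arbitrarily. Then process the batches in decreasing order of $\beta$, as follows:

1. Insert the players of the batch one at a time, each on a best response.
2. While some player of the batch is not $(1+\eta)\rho$-satisfied in the current partial profile, switch her to a best response.

*Running time.* While the group of $i$ is processed, each load is at most $x_e^0+nQ^kw_i$. Since $c_e(\lambda x)\le\lambda^dc_e(x)$ for $\lambda\ge1$, throughout this period
$$\hat C_i(s_i)\le C_i(s_i,\mathbf s_{-i})\le G\,\hat C_i(s_i)\qquad\text{for all }s_i\in S_i.\tag{7}$$
In particular, $\beta_i\le B_i\le G\beta_i$.

By (6), inserting a batch raises $\Psi$ by at most $\rho G\sum_iw_i\beta_i$, where the sum is over the batch. Afterwards, $\Psi$ cannot fall below its value before the insertions. A switch of player $i$ lowers $\Psi$ by at least $w_i(C_i-\rho B_i)\ge\eta\rho w_i\beta_i$. Each batch therefore makes at most
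$$nGQ^kP^k/\eta=(2dn/\varepsilon)^{O(d/\delta^2)}$$
switches.

*Correctness.* Let $i$ belong to a batch. She is $(1+\eta)\rho$-satisfied when her batch is finished. The players present at that moment never move again, so her final best-response cost is at least its value at that moment. It remains to bound the growth of her cost.

Let $j$ belong to a later batch of the same group, so that $\beta_j<\beta_i/P$. Her final strategy $s_j$ was a best response when she chose it. By (7), $\hat C_j(s_j)\le G\beta_j$, and her cost when the group is finished is at most $G^2\beta_j$. Every resource of $i$ whose load has grown by then is used by such a player $j$. Hence the cost of $i$ grows by at most $nG^2\beta_i/P\le\eta\beta_i$, that is, by a factor of at most $1+\eta$.

The lighter groups add at most $nw_i/Q$ to any load, and each resource of $i$ already has load at least $w_i$. They multiply her cost by at most $(1+n/Q)^d\le e^{\eta/2}\le1+\eta$. Thus $i$ is $(1+\eta)^3\rho$-satisfied in the final profile, and $(1+\eta)^3\le1+\varepsilon$. ∎

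## 5 Hardness of Existence

We show that any game with few satisfied players yields a gap-hardness result with essentially the same parameters.

**Label Cover.** An instance consists of a biregular bipartite graph $(U,V,F)$, alphabets $\Sigma,\Sigma'$, and a map $\pi_f:\Sigma\to\Sigma'$ for each edge $f$. A labelling of $U$ by $\Sigma$ and of $V$ by $\Sigma'$ satisfies $f=(u,v)$ if $\pi_f$ maps the label of $u$ to that of $v$. We use the following consequence of the PCP theorem [2, 3] and parallel repetition [18].

> For every $\zeta\in(0,1)$ there are alphabets for which it is NP-hard to distinguish instances in which some labelling satisfies all edges from instances in which every labelling satisfies at most a $\zeta$ fraction of them.

Our reduction uses a test with many provers, in the spirit of Feige [12].

**Theorem 3.** *Let $\mathcal G$ be a fixed weighted congestion game with rational data, in which every profile makes at most a $q$ fraction of the players $\alpha$-satisfied. Let $0<\varepsilon<1-q$. It is NP-hard to distinguish*

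1. *games that have an exact PNE, from*
2. *games in which every profile makes at most a $q+\varepsilon$ fraction of the players $\alpha$-satisfied.*

*This holds for games whose cost functions are those of $\mathcal G$, together with monomials of degree at most two with nonnegative coefficients.*

*Proof.* Let $\mathcal G$ have $n$ players, and let $c_{\max}$ bound all their costs. Fix a *default* strategy for each player. Since $\mathcal G$ is finite, there is a rational $\tau>0$ such that $C_i(\mathbf s)>\alpha(B_i(\mathbf s)+\tau)$ whenever $i$ is not $\alpha$-satisfied in $\mathbf s$.

Choose an integer $t\ge2$ with $t\tau/5\ge c_{\max}$. Take a Label Cover instance with $\zeta=\varepsilon/t^2$, and choose an integer $W\ge|\Sigma'|\max_iw_i$.

For each $(u,r)\in U\times\{1,\dots,t\}$, create a *prover* of weight $W$, who chooses a label in $\Sigma$. A *test* consists of a vertex $v\in V$ and a sequence of $t$ edges $f_r=(u_r,v)$, with repetitions allowed. Its $r$-th prover is $(u_r,r)$, and her *answer* is the image of her label under $\pi_{f_r}$.

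For each test, create $\lceil2t|U|/\varepsilon\rceil$ disjoint copies of $\mathcal G$. The provers then form at most an $\varepsilon/2$ fraction of all players. Each copy receives two kinds of new resources.

- For each of its players $i$ and each $b\in\Sigma'$, there is a resource with cost $\frac\tau{5t}(x/W)^2$. It belongs to all non-default strategies of $i$. A prover of the test uses it if and only if her answer is $b$.
- For all $r<r'$ and all ordered pairs $b\ne b'$ in $\Sigma'$, there is a resource with cost $nt\tau\,x/W$. The $r$-th prover uses it if and only if she answers $b$. The $r'$-th prover uses it if and only if she answers $b'$.

The construction takes polynomial time. On the linear resources of a copy, a prover pays a constant plus $nt\tau$ for each prover of the test who disagrees with her.

*Case 1: Some labelling satisfies all edges.* Let the provers follow it, and let all other players use their defaults. In every test, all answers agree. A non-default strategy then costs at least $\frac\tau{5t}t^2\ge c_{\max}$, so no player of a copy can improve.

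Suppose that a prover deviates. In each copy where her answer changes, she pays at least $nt\tau$ more on the linear resources, and she saves at most $nt\tau/5$ on the quadratic ones. In the other copies her cost is unchanged. So the profile is an exact PNE.

*Case 2: Every labelling satisfies at most a $\zeta$ fraction of the edges.* Fix a profile and $r\ne r'$. Label $U$ according to the provers $(\cdot,r)$. Label each $v\in V$ by picking a random incident edge $(u,v)$ and projecting the label of prover $(u,r')$ along it. By regularity, the expected fraction of satisfied edges equals the fraction of tests whose $r$-th and $r'$-th answers agree. This fraction is therefore at most $\zeta$.

It follows that the answers are pairwise distinct in all but a $\binom t2\zeta\le\varepsilon/2$ fraction of the tests. In a copy with distinct answers, the new resources add at most
$$\frac\tau{5t}\left(4t+|\Sigma'|\,(w_i/W)^2\right)\le\tau$$
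to the cost of any strategy of player $i$. By the choice of $\tau$, at most a $q$ fraction of the players of this copy are $\alpha$-satisfied. Counting the remaining copies and the provers gives at most $q+\varepsilon$ overall. ∎

For fixed $p$, the conclusion of Theorem 1 rests on finitely many strict inequalities. It therefore survives a sufficiently small perturbation of the coefficients to rational values. Applying Theorems 1 and 3 with $\varepsilon/2$ each gives the following.

**Corollary 1.** *Fix $p\ge0$ and $\varepsilon>0$ with $p+\varepsilon<1$. For every sufficiently large fixed $d$, it is NP-hard to distinguish games of degree $d$ that have an exact PNE from those in which every profile makes at most a $p+\varepsilon$ fraction of the players $d^p$-satisfied.*

## 6 General Cost Functions

We now allow arbitrary nondecreasing costs. We begin with the easier direction, which is a potential argument. Its multipliers are suggested by the cost values in the gadget of [10, Theorem 5].

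**Proposition 1.** *Let $\alpha\ge1$, and let $A$ be a set of $k\le1+\alpha\ln\alpha$ players of a weighted congestion game. For any fixed strategies of the other players, there are strategies for $A$ that make all its members $\alpha$-satisfied.*

*Proof.* Number the members of $A$ so that $w_1\ge\dots\ge w_k$, and put $\mu_i=\frac1\alpha(1+\frac1\alpha)^{k-i}$. Then
$$\mu_i\le\tfrac1\alpha e^{(k-1)/\alpha}\le1\qquad\text{and}\qquad1+\sum_{j>i}\mu_j=\alpha\mu_i.$$
For $U\subseteq A$, write $w(U)$ and $\mu(U)$ for the corresponding sums.

As a function of its nonempty set $U\subseteq A$ of users, the cost of a resource is a finite nonnegative combination of indicators of conditions $w(U)\ge\theta$ with $\theta>0$. For one such indicator, put $\phi(U)=0$ if $w(U)<\theta$, and otherwise
$$\phi(U)=1+\max\{\mu(U\setminus T):\ T\subseteq U,\ w(T)\ge\theta\}.$$
Let $i\in U$ and $\Delta=\phi(U)-\phi(U\setminus\{i\})$. If $w(U)<\theta$, then $\Delta=0$. We claim that otherwise $\mu_i\le\Delta\le\alpha\mu_i$.

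For the lower bound, if $w(U\setminus\{i\})<\theta$ then $\Delta\ge1\ge\mu_i$. If not, an optimal $T$ for $U\setminus\{i\}$ is feasible for $U$, which gives $\Delta\ge\mu_i$.

For the upper bound, let $T$ be optimal for $U$.

- If $i\notin T$, then $T$ is feasible for $U\setminus\{i\}$, so $\Delta\le\mu_i$.
- If $i\in T$ and some $j\in U\setminus T$ has $j<i$, then replacing $i$ by $j$ in $T$ shows that $\Delta\le\mu_j\le1\le\alpha\mu_i$.
- In the remaining case, $\Delta\le\phi(U)\le1+\sum_{j>i}\mu_j=\alpha\mu_i$.

Summing over all indicators and resources, with their coefficients, gives a potential $\Psi$ with
$$\mu_iC_i(\mathbf s)\le\Psi(\mathbf s)-\Psi(\mathbf s_{-i})\le\alpha\mu_iC_i(\mathbf s)\qquad(i\in A).$$
At a minimizer of $\Psi$, every member of $A$ is $\alpha$-satisfied. ∎

Proposition 1 makes no attempt to satisfy the other $n-k$ players. Nevertheless, it is optimal up to a constant factor.

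**Theorem 4.** *For every $\alpha\ge1$ and every $n$, there is a weighted congestion game with $n$ players, whose costs are step functions with one breakpoint, in which every profile has at most*
$$1+16\alpha\,(2\log_2\alpha+7)$$
*$\alpha$-satisfied players.*

The construction has three parts. We first define a base game. We then give a protocol of moves in which, at all times, all but $O(\alpha\log2\alpha)$ players can improve substantially by making the next move. Finally, we penalize all profiles that the protocol cannot reach. The weights and step costs are of the type used in [10]. The bits below act like bounded time-stamps [17], and the rank rule is reminiscent of Schensted's row insertion [20].

**The Base Game.** Let $h$ be the least integer with $2^h>4\alpha$. Put $a=2^h$ and $\Lambda=(2h+1)n+h$. Player $i$ has weight $2^{-i}$, so in this construction *heavier* players have *smaller* indices.

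A *gate* with a nonempty set $P$ of *pivots* and with *value* $v$ is a resource that costs $v$ if its load is at least the total weight of $P$, and $0$ otherwise. Apart from the pivots, only players lighter than every pivot will be able to use it. Together, those players weigh less than any pivot. So the gate costs $v$ if all pivots use it, and $0$ if not.

A strategy of player $i$ consists of

- a *level* $\lambda_i\in\{0,\dots,\Lambda\}$,
- a *reach* $\pi_i\in\{0,\dots,i-1\}$, and
- a bit $b_{ij}$ for every $j\ne i$.

For $i<j$, we say that $i$ *beats* $j$ if $b_{ij}=b_{ji}$, and that $j$ beats $i$ otherwise. For each strategy $\sigma$ of player $i$, with level $\lambda$ and reach $\pi$, we create the following gates of value $2^\lambda$.

1. There is one gate with the single pivot $i$. It is used by $\sigma$ and by all strategies of lighter players that $\sigma$ beats.
2. For each choice of strategies $\sigma_1,\dots,\sigma_\pi$ of players $1,\dots,\pi$ that are all beaten by $\sigma$, there is one gate with pivots $\{1,\dots,\pi,i\}$. It is used by exactly $\sigma_1,\dots,\sigma_\pi$ and $\sigma$.

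Write $D_j$ for the cost of player $j$ on these gates. The definitions give three facts.

- **(F1)** $D_j$ is at least the sum of $2^{\lambda_i}$ over all heavier players $i$ who beat $j$.
- **(F2)** If $i$ beats all of $1,\dots,\pi_i$, then $D_j\ge2^{\lambda_i}$ for every $j\le\pi_i$.
- **(F3)** If $j$ beats everybody, then $D_j=2^{\lambda_j+1}$.

**The Protocol.** In every move of the protocol, the mover sets her bits so that she beats everybody. Hence, if $i$ has moved and $j$ has not moved since, then $i$ beats $j$.

For bookkeeping, some players hold an integer *rank* $r_j$, which is not part of their strategy. The heaviest ranked player is the *root*, denoted $z$. The *entry rank* $\ell(j)$ of player $j$ is defined as follows.

- If no player heavier than $j$ is ranked, then $\ell(j)=2hj$.
- Otherwise, $\ell(j)$ is the least integer $\ell\ge2hz$ such that fewer than $a$ players heavier than $j$ have rank $\ell$.

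The entry rank $\ell(j)$ depends only on the ranks of players heavier than $j$. It is nondecreasing in $j$ and at most $2hn+n$.

One player is the *leader*, and $t$ denotes her level. There are two kinds of moves.

- In a *big move*, $j$ takes level $\ell(j)+h$ and rank $\ell(j)$. All lighter players lose their ranks, and $j$ becomes the leader.
- In a *small move*, $j$ takes level $\ell(j)$ and rank $\ell(j)$. She becomes the leader if $\ell(j)>t$.

A player $j$ is *deep* if $\ell(j)\le t-2h$. The deep players form an initial segment of $1,\dots,n$. A new leader is not deep, and she sets her reach to the number of players who are deep after her move. Any other mover sets her reach to $0$.

A ranked player $j$ is *held* if $\ell(j)\le r_j+1$ and fewer than $2a$ heavier players have rank $r_j$. A player is *locked* if she is the leader, or if she is held and not deep.

A *run* starts from an arbitrary profile, with nobody ranked. Its first move is a big move of an arbitrary player. Each later move is made by an arbitrary unlocked player. It is big if she is deep, and small otherwise.

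**Lemma 3.** *After every move of a run, the following hold.*

1. *The root has rank $2hz$, and every ranked player $j$ has $2hz\le r_j\le\min\{\ell(j),\lambda_j,t\}$.*
2. *The deep players are exactly $1,\dots,\pi$, where $\pi$ is the leader's reach, and the leader beats them all.*

*Moreover, a player who is neither locked nor deep is lighter than the root. The root changes only through a big move of a heavier player, who becomes the new root. An entry rank $\ell(j)$ decreases only through a big move of a player heavier than $j$.*

*Proof.* First suppose that statement 1 holds. Every $i<z$ has $\ell(i)\le2hz-2h\le t-2h$ and is deep, and the root is held. So a player who is neither locked nor deep is lighter than the root. We prove the other claims by induction over the moves.

*Case 1: Player $j$ makes a big move.* The entry ranks of $1,\dots,j$ and the ranks of $1,\dots,j-1$ do not change. If no heavier player is ranked, then $j$ is now the root and has rank $2hj$. Otherwise the root is unchanged and $r_j=\ell(j)\ge2hz$. Every ranked player $i$ now has $i\le j$, so $r_i\le\ell(i)\le\ell(j)<t$. This gives statement 1. Statement 2 holds by the choice of the reach.

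*Case 2: Player $j$ makes a small move.* She is lighter than the root, so the root is unchanged. Suppose that she had a rank $r$. She was not held, so either $2a$ heavier players have rank $r$, or $\ell(j)>r\ge2hz$. In both cases, at least $a$ players heavier than $j$ have rank $r$. Her leaving rank $r$ therefore decreases no entry rank. Taking her new rank decreases none either, and $t$ rises to $r_j$ if necessary. So statement 1 is preserved.

If $j$ becomes the leader, statement 2 holds by the choice of the reach. Otherwise $t$ is unchanged. The deep players are heavier than $j$ and keep their entry ranks, and nobody else becomes deep. Since neither they nor the leader have moved, statement 2 is preserved. ∎

**Lemma 4.** *After every move of a run, each player $j$ who is neither locked nor deep has $D_j\ge a\,2^{\ell(j)-1}$.*

*Proof.* Consider the last move that was either a move of $j$ or a big move of a player heavier than $j$. Such a move exists, because the root is heavier than $j$ and became the root through a big move. Let $g\le j$ be the mover, and let $r$ be the rank she received.

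Call a player heavier than $j$ *recent* if she has moved since that move. Every recent player beats $j$. By Lemma 3, since that move the root has not changed, and no rank or entry rank of the players $1,\dots,j$ has been lost or has decreased. In particular, $r\ge2hz$.

Immediately after that move, no player heavier than $j$ had rank above $r$, and at most $a$ of them had rank $r$. Indeed, a ranked player $i<g$ had $r_i\le\ell(i)\le\ell(g)=r$, and fewer than $a$ such players had rank $r$. The players strictly between $g$ and $j$ were unranked.

*Case 1: Now $\ell(j)\ge r+2$.* At least $a$ players heavier than $j$ have rank $\ell(j)-1>r$. They are all recent and have level at least $\ell(j)-1$. The claim follows from (F1).

*Case 2: Now $\ell(j)\le r+1$.* It suffices to show that $D_j\ge a2^r$. If $g\ne j$ and $g$ has not moved again, then $g$ beats $j$ and has level $r+h$. So $D_j\ge2^{r+h}=a2^r$ by (F1).

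Otherwise, there is a moment after the chosen move at which $g$ has rank $r$ and is not held. If $g=j$, this is the present moment. If $g\ne j$, it is the moment just before her next move, which was small. At that moment $\ell(g)\le\ell(j)\le r+1$, because entry ranks have not decreased since. So at least $2a$ players heavier than $g$ had rank $r$ then. At least $a$ of them are recent, and their present ranks, and hence their levels, are at least $r$. Again (F1) gives $D_j\ge a2^r$. ∎

*Proof of Theorem 4.* Call a profile *legal* if some run reaches it after at least one move. For each illegal profile, add to the base game a gate of value $a2^\Lambda$. Its pivots are all the players, and it is used by exactly the strategies of that profile. In the resulting game, $C_j=D_j$ in legal profiles, and $C_j\ge a2^\Lambda$ for all $j$ in illegal ones.

*Case 1: The profile is illegal.* Any player can start a run from it with a big move. This leads to a legal profile in which she pays at most $2^{\Lambda+1}$, by (F3). She improves by a factor of at least $a/2>\alpha$, so nobody is $\alpha$-satisfied.

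*Case 2: The profile is legal.* Fix a run that ends in it. Any unlocked player $j$ can extend the run by one move, which leads to another legal profile.

- If $j$ is deep, she pays at least $2^t\ge2^{\ell(j)+2h}$, by Lemma 3 and (F2). After her big move she pays $2^{\ell(j)+h+1}$. She improves by a factor of at least $a/2$.
- If $j$ is not deep, she pays at least $a2^{\ell(j)-1}$, by Lemma 4. After her small move she pays $2^{\ell(j)+1}$. She improves by a factor of at least $a/4$.

Since $a/4>\alpha$, only locked players can be $\alpha$-satisfied.

A held player $j$ who is not deep has $t-2h\le\ell(j)-1\le r_j\le t$. At most $2a$ players of each rank are held. Including the leader, at most $1+2a(2h+1)$ players are locked. The theorem follows from $a\le8\alpha$ and $h\le\log_2\alpha+3$. ∎

Together, Proposition 1 and Theorem 4 show that the number of players that can be made $\alpha$-satisfied in every $n$-player game is
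$$\Theta\big(\min\{n,\ \alpha\log2\alpha\}\big).$$
For example, take $\alpha=cn/\ln n$ with a small constant $c>0$ and large $n$. The improvement factor $\Omega(n/\ln n)$, which [10] guarantees for one player, is then available to $99\%$ of the players in every profile.

If we instead fix $\alpha$, take $n$ to be a large constant and apply Theorem 3, we obtain the following.

**Corollary 2.** *For all fixed $\alpha\ge1$ and $\varepsilon\in(0,1)$, it is NP-hard to distinguish weighted congestion games with nondecreasing costs that have an exact PNE from those in which every profile makes at most an $\varepsilon$ fraction of the players $\alpha$-satisfied.*

## 7 Discussion and Future Directions

With general costs, instability can affect all but a bounded number of players, and we determined that number up to a constant factor. With polynomial costs of large degree, excusing a small constant fraction of the players barely lowers the exponent of $d$ needed for existence. It does, however, bring the factor $(1+\varepsilon)d$ within reach of a polynomial-time algorithm.

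Three questions remain.

1. What is the right exponent for polynomial games? The factor needed to satisfy a $p$ fraction of the players lies between $d^{p-o(1)}$ and $d$. The exponents meet as $p\to1$, but we do not know whether Theorem 1 is tight for any fixed $p\in(0,1)$.
2. Do Theorems 1 and 4 hold for games whose size is polynomial in the number of players, or for single-commodity networks?
3. Can the exponent of $n$ in the running time of Theorem 2, currently $O(d/\delta^2)$, be made independent of $\delta$?
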